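# Power and Measurement Allocation in Multi-Stage Compressed Sensing of Non-uniformly Sparse Signals at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of length $n$ has independent components whose probability of being nonzero varies between finitely many blocks. It has about $k$ nonzero components, with $k$ proportional to $n$. It is measured in $r$ stages under a total power budget, and each stage may depend on the earlier outcomes. We study the least mean squared error over all matrices and decoders, in the limit of large $n$ followed by small noise, for the worst distribution of the nonzero values. For $r\ge2$ there is a sharp transition at $rk/(r-1)$ measurements. Above it, one can match an oracle that knows the support before choosing its matrix. Below it, no scheme does so. For uniform sparsity the loss is then at least of order $n/k$, with a constant depending on the distance to the transition. For $r=1$ we determine the optimal error exactly. It is attained by a block-diagonal matrix that allocates rows as well as power. Together these results give the exact gain from adaptivity above the transition.

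## I. Introduction

In compressed sensing, a sparse vector $x\in\mathbb R^n$ is estimated from
$$y=Ax+w,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $w\sim\mathcal N(0,\sigma^2I)$. If component $i$ is nonzero with probability $\epsilon_i$, the design of $A$ should reflect these probabilities. Zhao and Dai [1] studied this for Gaussian matrices with scaled columns, decoded by approximate message passing. From a heuristic state evolution they found that column $i$ should receive power proportional to $\sqrt{M^\#(\epsilon_i)}$, where $M^\#$ is the minimax risk of soft thresholding. They offered the problem as a simplified form of adaptive sensing.

This paper removes the restrictions on the matrix and the decoder, and treats the adaptive problem itself. The benchmark is an oracle that knows the $k$ nonzero positions. With total power $n$, it has total squared error $\sigma^2k^2/n$. Adaptive schemes cannot approach this when the amplitudes are near the noise level [2], but they can for larger amplitudes. Policies that sample components separately [3], [4] use at least $n$ measurements, and compressive searches [5], [6] use on the order of $k\log n$. The role of the number of stages has been studied in a model without a power budget [7], [8].

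For nonadaptive designs, Wu and Verdú [9] showed that slightly more than $k$ measurements give an error proportional to $\sigma^2$. They noted that no general formula was known for the best linear encoder. Designs that optimize a lower bound on the error appear in [10]. For uniformly random known supports, Haikin and Zamir [11] conjectured that frames with the MANOVA spectrum are optimal, and related moment bounds were proved in [12].

Our results concern the low-noise limit at linear sparsity, defined in Section II. The main contribution is the exact number of measurements that $r$ stages need in order to match the oracle: it is $rk/(r-1)$ to first order (Theorems 1 and 2). Locating the support and then measuring it, which costs $2k$, is therefore optimal for two stages and wasteful for more. The second contribution is the optimal single-stage design for non-uniform sparsity, among all matrices and decoders (Theorem 3).

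Several ideas are borrowed. The multi-stage scheme resembles block-Markov coding with backward decoding [13]. Exhaustive search was used to approach known-support performance in [14]. Lemma 2 is a random-support analogue of the user capacity bound of [15], and its proof uses a trace inequality much as the proof of the concavity of entropy power does [16].

## II. Problem Formulation and Preliminaries

The indices are divided into blocks $\mathcal I_1,\dots,\mathcal I_s$ with $|\mathcal I_b|/n\to c_b>0$. The components of $x$ are independent. A component in block $b$ is zero with probability $1-\epsilon_b$, where $0<\epsilon_b<1$. Otherwise it is drawn from a law $\nu_b$ with finite second moment and no atom at zero. We write $\epsilon_i=\epsilon_b$ for $i\in\mathcal I_b$, let $S$ be the support of $x$, and put
$$\bar\epsilon=\sum_b c_b\epsilon_b .$$

An *$r$-stage scheme* observes $y^{(l)}=A^{(l)}x+w^{(l)}$ for $l=1,\dots,r$, with independent $\mathcal N(0,\sigma^2)$ noise entries. The matrix $A^{(l)}$ and its number of rows $m_l$ may depend on earlier observations and on an independent random seed. The stacked matrix $A$ must satisfy
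$$\sum_l m_l\le m=\lfloor\delta n\rfloor,\qquad \|A\|_F^2\le n .$$
The scheme then outputs an arbitrary estimate $\hat x$. Define the *noise sensitivity*
$$\xi_r(\delta)=\sup_{\nu_1,\dots,\nu_s}\ \limsup_{\sigma\to0}\ \limsup_{n\to\infty}\ \inf_{\text{schemes}}\ \frac{\mathbb E\|\hat x-x\|^2}{n\sigma^2}.\tag{2}$$
We write $\xi_\infty$ when the number of stages is unrestricted. The oracle has sensitivity $\bar\epsilon^2$.

Letting $\sigma\to0$ is equivalent to letting the amplitudes grow, as they do in the least favorable prior of [1]. The lower bounds below allow the scheme to know the $\nu_b$, while the constructions do not use them. "With high probability" (w.h.p.) refers to $n\to\infty$ with everything else fixed.

### A. Background on Gaussian mixtures

The lower bounds use independent random variances $v_i\ge0$, with $x\sim\mathcal N(0,V)$ given $V=\operatorname{diag}(v)$. For a matrix $A$ with columns $a_i$, define
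$$d_i=a_i^T\Big(\sigma^2I+\sum_{j\ne i}v_ja_ja_j^T\Big)^{-1}a_i .\tag{3}$$
This expression does not involve $v_i$ and is at most $\|a_i\|^2/\sigma^2$. By the Schur complement formula, it does not decrease when rows are appended to $A$. The Sherman–Morrison formula gives
$$a_i^T(\sigma^2I+AVA^T)^{-1}a_i=\frac{d_i}{1+v_id_i},\qquad\text{hence}\qquad \sum_i\frac{v_id_i}{1+v_id_i}\le\operatorname{rank}A .\tag{4}$$
Given $v$ and $y$, the vector $x_S$ is Gaussian with covariance
$$\sigma^2H^{-1},\qquad H=\sigma^2V_S^{-1}+A_S^TA_S .\tag{5}$$
The diagonal entries of this covariance are $v_i/(1+v_id_i)$.

Given $(v_j)_{j\ne i}$, the likelihood ratio of $v_i=u$ against $v_i=0$ is
$$\Lambda=(1+ud_i)^{-1/2}\exp\frac{u\,(a_i^TC_i^{-1}y)^2}{2(1+ud_i)}\ \ge\ (1+ud_i)^{-1/2},\tag{6}$$
where $C_i$ is the matrix inverted in (3).

Formulas (5) and (6) also hold for adaptive schemes, with $A$ the realized matrix. Indeed, given the seed, the density of the observations given $x$ is the product of the noise densities at $y^{(l)}-A^{(l)}x$. This is the same function of $x$ as for a fixed matrix.

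## III. A Multi-Stage Scheme with Overlapping Measurements

**Theorem 1.** *If $2\le r<\infty$ and $\delta>\frac r{r-1}\bar\epsilon$, then $\xi_r(\delta)\le\bar\epsilon^2$.*

The scheme uses the same rows for two purposes. They measure the support found in one part of the signal at high power, and they search the next part at very low power.

Fix $\delta'$ with $\bar\epsilon<\delta'<\min\{1,(r-1)\delta/r\}$, and fix small $\gamma,\eta>0$. Split $x$ into batches $x^{(1)},\dots,x^{(r-1)}$ of lengths $N_l$. Each batch contains a fraction $1/(r-1)$ of every block, up to rounding. Put
$$M=\Big\lfloor\frac{\delta' n}{r-1}\Big\rfloor,\qquad K_l=\lfloor(\bar\epsilon+\eta)N_l\rfloor\le M,\qquad h=\frac{1-\gamma^2}{\bar\epsilon+\eta}.$$
Let the $U_l$ be independent and uniformly distributed among $M\times N_l$ matrices with orthonormal rows. Stage $l$ observes
$$y^{(l)}=\sqrt h\,E_{l-1}x^{(l-1)}+\gamma\,U_lx^{(l)}+w^{(l)}.\tag{7}$$
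Here and below, terms with batch index $0$ or $r$ are omitted.

The matrices $E_l$ come from a forward pass. After stage $l<r$, choose a set $\tilde S_l$ of size $K_l$ and a vector $\tilde x^{(l)}$ supported on it so as to minimize
$$\big\|y^{(l)}-\sqrt h\,E_{l-1}\tilde x^{(l-1)}-\gamma U_l\tilde x^{(l)}\big\| .$$
The first $K_l$ rows of $E_l$ select the coordinates in $\tilde S_l$, and its remaining $M-K_l$ rows are zero.

The final estimate comes from a backward pass:
$$\hat x^{(l)}=h^{-1/2}E_l^T\big(y^{(l+1)}-\gamma U_{l+1}\hat x^{(l+1)}\big),\qquad l=r-1,\dots,1.\tag{8}$$
The scheme uses $rM\le m$ rows and power $h\sum_lK_l+(r-1)\gamma^2M\le n$.

*Remark 1 (Complexity).* The scheme can be run in parallel on groups of about $\log_2n$ components, each with asymptotically the same block proportions. The limiting error is unchanged, and the subset searches then take time polynomial in $n$.

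### A. Subset least squares

**Lemma 1.** *Let $x\in\mathbb R^N$ follow the model of Section II with average sparsity $\epsilon$, and let $M\le N$ with $M/N\to\delta'\in(\epsilon,1]$. Let $y=Ux+z$, where $x,U,z$ are independent and $U$ is uniform among $M\times N$ matrices with orthonormal rows. Let $(\tilde S,\tilde x)$ be the best least squares fit over sets of size $K=\lfloor(\epsilon+\eta)N\rfloor$, and let $x^\circ$ be the least squares fit on $S$.*

*There is $C=C(\epsilon,\delta')$ with the following property. For every $\zeta>0$ and $0<\eta\le\eta_0(\zeta,\epsilon,\delta')$ there is $t_0>0$, depending also on the $\nu_b$, such that w.h.p.:*

*(a) $\|\tilde x-x\|\le C\|z\|$;*

*(b) if $\|z\|\le t_0\sqrt N$, then $\|\tilde x-x^\circ\|\le\zeta\|z\|$ and $\|x_{\tilde S^c}\|\le\zeta\|z\|$.*

*Proof.* Put $\epsilon'=(\epsilon+\delta')/2$, and assume $\epsilon+2\eta\le\epsilon'$ and $\eta\le\epsilon/2$. Write $U=(GG^T)^{-1/2}G$ with $G$ standard Gaussian. Then $\|Uu\|\ge\|Gu\|/\|G\|$ for all $u$, and $\|G\|\le3\sqrt N$ w.h.p.

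For an $M\times j$ standard Gaussian matrix with $M-j\ge4$, and for $t\ge1$, the least singular value is below $(M-j+1)/(et\sqrt M)$ with probability at most $t^{-(M-j)}$ [17, Prop. 10.4]. Apply this, with a large constant $t$, to the restrictions of $G$ to the at most $2^N$ subspaces $\mathbb R^T+\mathbb Rx$ with $|T|=\lfloor\epsilon'N\rfloor$. We obtain $c=c(\epsilon,\delta')>0$ such that w.h.p.
$$\|Uu\|\ge c\|u\|\qquad\text{for all }u\in\mathbb R^T+\mathbb Rx,\quad |T|\le\epsilon'N.\tag{9}$$

Also $(\epsilon-\eta)N\le|S|\le K$ w.h.p. Then $x$ is a candidate in the minimization, so $\|U(\tilde x-x)\|\le2\|z\|$. This proves (a) with $C=2/c$. Similarly, $\|x^\circ-x\|\le\|z\|/c$.

For (b), choose $\mu>0$ with $\nu_b([-\mu,\mu])\le\eta/4$ for all $b$. W.h.p. at most $\eta N/2$ nonzero entries have magnitude at most $\mu$. By (a), at most $C^2t_0^2N/\mu^2$ larger entries lie outside $\tilde S$. So for small $t_0$,
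$$|S\setminus\tilde S|\le\eta N,\qquad|\tilde S\setminus S|\le3\eta N,\qquad|S\cup\tilde S|\le\epsilon'N .$$

Let $T=S\cup\tilde S$, and let $P_T$ project onto the span of the columns of $U_T$. Since $y-Ux^\circ=(I-P_S)z$, expanding $\|y-U\tilde x\|^2\le\|y-Ux^\circ\|^2$ gives
$$\|U(\tilde x-x^\circ)\|\le2\|(P_T-P_S)z\| .\tag{10}$$

Consider a uniform unit vector in dimension at least $\epsilon N/2$, and at most $\sum_{j\le3\eta N}\binom Nj$ fixed subspaces of dimension at most $3\eta N$. By concentration on the sphere and a union bound, w.h.p. all its projections onto them have norm at most $\omega(\eta)$, where $\omega(\eta)\to0$ as $\eta\to0$. We use this twice.

First, multiplying $U$ and $z$ on the left by an independent uniform orthogonal matrix changes neither estimate. So we may assume that the direction of $z$ is uniform and independent of $(U,x)$. Then (9) and (10) give $\|\tilde x-x^\circ\|\le2\omega(\eta)\|z\|/c$.

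Second, by right invariance of $U$, the direction of $x^\circ-x=U_S^\dagger z$ is uniform in $\mathbb R^S$. Therefore
$$\|x_{\tilde S^c}\|\le\|(x-x^\circ)_{S\setminus\tilde S}\|+\|x^\circ-\tilde x\|\le3\omega(\eta)\|z\|/c .$$
Choosing $\eta_0$ small completes the proof. ∎

### B. Proof of Theorem 1

The forward pass is an instance of Lemma 1 with
$$z_l=\gamma^{-1}\Big(w^{(l)}+\sqrt h\,E_{l-1}\big(x^{(l-1)}-\tilde x^{(l-1)}\big)\Big),$$
which is independent of $(U_l,x^{(l)})$. Since $h\le1/\bar\epsilon$, part (a) and induction on $l$ give $\|z_l\|\le C_\gamma\sigma\sqrt n$ w.h.p. The constant $C_\gamma$ does not depend on $\zeta$, $\eta$ or $\sigma$. For small $\sigma$, part (b) then gives
$$\|x^{(l)}_{\tilde S_l^c}\|\le\zeta C_\gamma\sigma\sqrt n .$$

By (7) and (8), the errors $e_l=\hat x^{(l)}-x^{(l)}$ satisfy
$$e_l=h^{-1/2}E_l^Tw^{(l+1)}-\gamma h^{-1/2}E_l^TU_{l+1}e_{l+1}-x^{(l)}_{\tilde S_l^c}.$$
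Moreover, $n^{-1}\sum_l\|E_l^Tw^{(l+1)}\|^2\to(\bar\epsilon+\eta)\sigma^2$ in probability. Stacking the batches, we find that w.h.p.
$$\big(1-\gamma h^{-1/2}\big)\frac{\|\hat x-x\|}{\sigma\sqrt n}\le\frac{\bar\epsilon+2\eta}{\sqrt{1-\gamma^2}}+\sqrt r\,\zeta C_\gamma .\tag{11}$$

Finally, project $\hat x$ onto the ball of radius $\sqrt n/\sigma$. For small $\sigma$ this ball contains $x$ w.h.p., and then the projection does not increase the error. After projection,
$$\|\hat x-x\|^2/n\le2\sigma^{-2}+2\|x\|^2/n,$$
which is uniformly integrable in $n$. So events of vanishing probability do not contribute to the limiting mean error. In (11), let $\zeta,\eta\to0$ and then $\gamma\to0$. ∎

## IV. Reconstruction MSE of Arbitrary Multi-Stage Schemes

**Theorem 2.** *Let $1\le r<\infty$ and $g=\big(\bar\epsilon-\frac{r-1}r\delta\big)_+$. Then*
$$\sqrt{\xi_r(\delta)}\ \ge\ \bar\epsilon+\min\Big\{\sum_bg_b\big(\epsilon_b^{-1/2}-1\big):\ 0\le g_b\le c_b\epsilon_b,\ \sum_bg_b=g\Big\}.\tag{12}$$
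*Moreover, $\xi_\infty(\delta)\ge\bar\epsilon^2$ for all $\delta$, and $\xi_\infty(\delta)=\infty$ for $\delta<\bar\epsilon$.*

*Remark 2 (Phase transition).* Let $\rho=\bar\epsilon/\delta$ be the number of nonzero components per measurement. For $r\ge2$, Theorems 1 and 2 give
$$\xi_r=\bar\epsilon^2\quad\text{if }\rho<1-\tfrac1r,\qquad\qquad \xi_r>\bar\epsilon^2\quad\text{if }\rho>1-\tfrac1r .$$
The boundary does not depend on the sparsity profile. It also follows that $\xi_\infty=\bar\epsilon^2$ for every $\rho<1$.

*Remark 3 (Size of the transition).* For uniform sparsity $\epsilon$ and $1-1/r<\rho<1$, inequality (12) and Theorem 3 below give
$$\Big(1-\frac{r-1}{r\rho}\Big)^2\epsilon\ \le\ \xi_r\ \le\ \xi_1\ \le\ \frac{\epsilon}{1-\rho}.$$
At fixed $\rho$ in this range, the gain from $r$ stages stays bounded as $\epsilon\to0$. At fixed $\rho<1-1/r$, it is of order $1/\epsilon$.

### A. Proof of Theorem 2

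The idea is to single out the largest stage. Each earlier row can expose about one nonzero component, and each later row can repair one dimension. The remaining dimensions must be measured without knowledge of where they are.

We may assume that the scheme is deterministic. Fix $0<\lambda<1$ and $J=\lceil r/\lambda\rceil$. Let $v_i=0$ with probability $1-\epsilon_i$, and otherwise let $v_i$ be uniform on
$$\{\lambda^{-4},\lambda^{-8},\dots,\lambda^{-4J}\}.$$
This defines admissible laws $\nu_b$ that do not depend on $n$ or $\sigma$.

Choose $l$ to maximize $\mathbb Em_l$. Let $m_-$ and $m_+$ be the numbers of rows before and after stage $l$. Then
$$\mathbb E(m_-+m_+)\le(1-1/r)\,m .\tag{13}$$

*Step 1: few components are exposed before stage $l$.* Fix $i$ and a nonzero level $u$. Write $\mathbb P_u$ and $\mathbb P_0$ for the laws given $v_i=u$ and $v_i=0$. Let $\mathcal F_j$ be generated by the other variances and the first $j$ stages. Let $d_{i,j}$ and $\Lambda_{i,j}(u)$ be the quantities (3) and (6) for those stages, with $d_{i,0}=0$ and $\Lambda_{i,0}=1$. Define
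$$T=\{i\in S:\ \Lambda_{i,l-1}(v_i)\le1+\lambda\}.$$

Let $j^*$ be the first $j\ge0$ such that $j=l-1$ or $ud_{i,j+1}>\lambda^2$. This is a stopping time because $d_{i,j+1}$ is $\mathcal F_j$-measurable. Since $ud_{i,j^*}\le\lambda^2$, inequality (6) gives $\Lambda_{i,j^*}(u)\ge1-\lambda^2/2$. This variable is the density of $\mathbb P_u$ with respect to $\mathbb P_0$ on $\mathcal F_{j^*}$. Hence
$$|\mathbb P_u(B)-\mathbb P_0(B)|\le\lambda^2/2\qquad\text{for all }B\in\mathcal F_{j^*}.\tag{14}$$

Consider the following two events in $\mathcal F_{j^*}$:
$$B_1=\{j^*<l-1,\ ud_{i,j^*+1}\le\lambda^{-2}\},\qquad B_2=\{j^*=l-1,\ \Lambda_{i,l-1}(u)>1+\lambda\}.$$

For each $j$, at most one level $u$ satisfies $\lambda^2<ud_{i,j}\le\lambda^{-2}$. The law $\mathbb P_0$ does not depend on $u$, so the average of $\mathbb P_0(B_1)$ over the levels is at most $r/J\le\lambda$. By (14), the average of $\mathbb P_u(B_1)$ is at most $2\lambda$.

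Next, $\mathbb P_u(B_2)\ge(1+\lambda)\mathbb P_0(B_2)$. Together with (14), this gives $\mathbb P_u(B_2)\le\lambda$.

When $v_i=u$ and neither event occurs, either $i\in T$ or $v_id_{i,l-1}>\lambda^{-2}$, because $d_{i,j}$ is nondecreasing in $j$. By (4), at most $(1+\lambda^2)m_-$ indices are of the second kind. Using (13),
$$\mathbb E\big(|T|-m_+\big)\ge(1-3\lambda)\,\mathbb E|S|-(1+\lambda^2)(1-1/r)\,m .\tag{15}$$

*Step 2: power spent on $T$ forces power to be spent on zeros.* Let $p_i$ be the power given to component $i$ in stages $1,\dots,l$. It is $\mathcal F_{l-1}$-measurable. Changing measure and using the definition of $T$,
$$\mathbb E[p_i\mathbf 1_{i\in T}]\le\epsilon_i(1+\lambda)\,\mathbb E_0p_i=\frac{\mathbb E[p_i\mathbf 1_{i\notin S}]}{\omega_i},\qquad\omega_i=\frac{1-\epsilon_i}{(1+\lambda)\epsilon_i}.$$
Summing over $i$ gives
$$\mathbb E\sum_{i\in T}\omega_ip_i\le\mathbb E\|A_{S^c}\|_F^2 .\tag{16}$$

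*Step 3: the later stages repair at most $m_+$ dimensions.* Let $D$ be the diagonal matrix on $\mathbb R^S$ with entries $\omega_i\mathbf 1_{i\in T}$. Let $A^+$ consist of the rows after stage $l$, and let $\Pi$ be the orthogonal projection onto the kernel of $A_S^+D^{1/2}$. Put $D'=D^{1/2}\Pi D^{1/2}$. Then
$$0\preceq D'\preceq D,\qquad\operatorname{rank}(D-D')\le m_+,\qquad A^+_SD'=0 .$$

It follows that $\operatorname{tr}(D'A_S^TA_S)\le\sum_{i\in T}\omega_ip_i$. Now use (16), the power constraint, and the bounds $v_i\ge1$ on $S$ and $1+\omega_i\le1/\epsilon_i$. The matrix $H$ of (5) then satisfies
$$\mathbb E\operatorname{tr}[(I+D')H]\le n(1+\sigma^2).$$
Revealing $v$ to the decoder can only reduce the error. So the Cauchy–Schwarz inequality gives
$$\frac{\mathbb E\|\hat x-x\|^2}{\sigma^2}\ \ge\ \mathbb E\operatorname{tr}H^{-1}\ \ge\ \frac{\big(\mathbb E\operatorname{tr}(I+D')^{1/2}\big)^2}{n(1+\sigma^2)} .\tag{17}$$

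Obtain $T'$ from $T$ by deleting the $\min\{m_+,|T|\}$ indices with the largest $\omega_i$. By eigenvalue interlacing,
$$\operatorname{tr}(I+D')^{1/2}\ge|S|+\sum_{i\in T'}\big(\sqrt{1+\omega_i}-1\big).$$
The numbers $\mathbb E|T'\cap\mathcal I_b|/n$ are at most $c_b\epsilon_b+o(1)$. By (15), their sum is at least $g-O(\lambda)-o(1)$. The minimum in (12) is continuous in its data and nondecreasing in $g$. Letting $n\to\infty$, then $\sigma\to0$, then $\lambda\to0$ proves (12).

For unrestricted stages, take $v_i\in\{0,1\}$. Inequality (17) with $D'=0$ gives $\xi_\infty\ge\bar\epsilon^2$. Also, $H$ has at least $|S|-m$ eigenvalues equal to $\sigma^2$, so $\mathbb E\|\hat x-x\|^2\ge\mathbb E|S|-m$. This gives $\xi_\infty=\infty$ for $\delta<\bar\epsilon$. ∎

## V. Optimal Allocation for a Single Stage

For $0<q<\Delta\le1$, define
$$f(q,\Delta)=\sqrt{\frac{q(1-q)\Delta}{\Delta-q}} .$$

**Theorem 3.** *For $\delta>\bar\epsilon$,*
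$$\sqrt{\xi_1(\delta)}=\min\Big\{\sum_bc_bf(\epsilon_b,\delta_b):\ \epsilon_b<\delta_b\le1,\ \sum_bc_b\delta_b\le\delta\Big\}.\tag{18}$$
*This value is attained asymptotically by a block-diagonal matrix. With $(\delta_b)$ the minimizer, block $b$ receives about $\delta_b|\mathcal I_b|$ uniformly random orthogonal rows of equal norm, and power per column proportional to $f(\epsilon_b,\delta_b)$.*

*Remark 4 (Form of the allocation).* The function $f(\epsilon,\cdot)$ is decreasing and log-convex. If $\delta\ge1$, every $\delta_b$ equals $1$. Otherwise, the Karush–Kuhn–Tucker conditions show that $\delta_b$ is the smaller of $1$ and the root $\Delta>\epsilon_b$ of
$$\Delta(\Delta-\epsilon_b)^3=\mu\,\epsilon_b^3(1-\epsilon_b),\tag{19}$$
where $\mu$ is chosen so that $\sum_bc_b\delta_b=\delta$.

*Remark 5 (Relation with previous results).* For one block and $\delta\le1$, formula (18) gives $\xi_1=\epsilon(1-\epsilon)\delta/(\delta-\epsilon)$. This is the value associated with the MANOVA spectrum in [11]. With several blocks, the row norms generally differ between blocks, so the design in Theorem 3 is not a tight frame.

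### A. A dimension inequality

The converse rests on a bound that holds for every matrix, size and noise level. It assigns each component a share of the rank.

**Lemma 2.** *Let the $x_i$ be independent, standard normal with probability $\epsilon_i\in(0,1)$ and zero otherwise. Let $A$ be a fixed matrix with $m$ rows and nonzero columns. Let $\mathrm{mse}_i$ be the least mean squared error for $x_i$ given $(y,S)$, and put $q_i=\epsilon_i-\mathrm{mse}_i$. Then there are $\Delta_i\in(q_i,1]$ with*
$$\|a_i\|^2\,\mathrm{mse}_i=\sigma^2f(q_i,\Delta_i)^2,\qquad\sum_i\Delta_i\le m .$$

*Proof.* Rescale $A$ so that $\sigma=1$. Put $\tau_i=1/d_i$, which is independent of $v_i$. By Section II-A, $q_i=\epsilon_i\,\mathbb E(1+\tau_i)^{-1}$. In Steps 1 and 2 we fix $i$ and drop it from most symbols.

*Step 1: an interpolation.* Put $\tau^0=\|a_i\|^{-2}$, and define $\tau^1$ by $(1+\tau^1)^{-1}=\mathbb E(1+\tau_i)^{-1}$. Then $\tau^1\ge\tau^0$ and $\mathrm{mse}=q\tau^1$. Set
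$$u=\frac{q\tau^1}{1-q},\qquad\Delta=\frac u{u+\tau^1-\tau^0},\qquad\kappa=\Delta\tau^0 .$$
Since $q=u/(u+\tau^1)$, we have $q<\Delta\le1$ and $f(q,\Delta)^2=q\tau^1/\tau^0$. This is the required identity. It remains to bound $\sum_i\Delta_i$.

For $0\le t\le1$, define
$$\alpha(t)=t+\frac\kappa u,\qquad\bar\tau(t)=\tau^0+t(\tau^1-\tau^0),$$
$$\phi(t)=(1+\kappa)\frac{\alpha(t)}{\alpha(1)}-\kappa,\qquad\pi(t)=\frac{(1-\epsilon)\,\bar\tau(t)}{\tau^1\,\phi(t)} .$$
Substitution gives $\phi(0)=(1-\epsilon)\tau^0/\tau^1>0$ and $\phi(1)=1$. Hence $\pi(0)=1$ and $\pi(1)=1-\epsilon$. With a dot denoting $\partial_t$, we also have
$$\alpha\dot\phi=\phi+\kappa,\qquad\alpha\dot{\bar\tau}=\bar\tau-\kappa,\qquad\beta:=-\frac{\dot\pi}\pi=\frac\kappa\alpha\Big(\frac1\phi+\frac1{\bar\tau}\Big)>0.\tag{20}$$

Let $v(t)$ equal $0$ with probability $\pi(t)$ and $\phi(t)$ otherwise. Thus $v(0)=0$, and $v(1)$ has the original law.

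*Step 2: a scalar inequality.* For a free variable $\tau>0$, put
$$L(t,\tau)=\mathbb E\log(v(t)+\tau),\qquad\theta=\frac\phi{\phi+\tau},\qquad\psi=-\log(1-\theta).$$
Let $\Theta=\beta\theta$ when $v(t)=0$, and $\Theta=\theta\dot\phi/\phi$ otherwise. Define
$$Q(t,\tau)=\partial_t(\alpha^2\dot L)+\mathbb E\big[\alpha^2\Theta^2-2\alpha\Theta\big].$$

We have $L=\log\tau+(1-\pi)\psi$. Both $\phi$ and $\pi\phi$ are affine in $t$, so $\ddot\pi=2\pi\beta\dot\phi/\phi$. Therefore
$$\dot L=\pi\beta\psi+(1-\pi)\frac{\theta\dot\phi}\phi,\qquad\ddot L=-2\pi\beta\frac{\dot\phi}\phi(\psi-\theta)-(1-\pi)\Big(\frac{\theta\dot\phi}\phi\Big)^2.\tag{21}$$
Write $\bar\theta=\phi/(\phi+\bar\tau)$. Then (20) and (21) give
$$Q=\alpha^2\pi\beta^2\big[\theta^2-2(1-\bar\theta)(\psi-\theta)\big].$$
The derivative of the bracket in $\theta$ is $2\theta(\bar\theta-\theta)/(1-\theta)$. So $Q(t,\cdot)$ has its global maximum at $\tau=\bar\tau(t)$.

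At that point, (20) shows that $\alpha\Theta$ equals $\Gamma:=(v(t)+\kappa)/(v(t)+\bar\tau)$. Moreover,
$$1-\mathbb E\Gamma=\frac{\bar\tau-\kappa}{\phi+\bar\tau}\Big(1+\frac{\pi\phi}{\bar\tau}\Big).$$
This is constant in $t$, because $\bar\tau-\kappa$ and $\phi+\bar\tau$ are constant multiples of $\alpha$, and $\pi\phi/\bar\tau$ is constant. Evaluating at $t=0$ gives $\mathbb E\Gamma=\Delta$.

By (21), $\partial_\tau\dot L=-\mathbb E[\Theta/(v(t)+\tau)]$. At $\tau=\bar\tau$ this gives $\alpha^2\dot{\bar\tau}\,\partial_\tau\dot L=-\mathbb E[\Gamma(1-\Gamma)]$. Combining these facts, for every $\tau>0$,
$$Q(t,\tau)\le Q(t,\bar\tau(t))=\frac d{dt}\Big[\alpha^2\dot L(t,\bar\tau(t))\Big]-\Delta .\tag{22}$$

*Step 3: the rank constraint.* Take the $v_i(t)$ independent, and let $\tau_i(t)$ be the resulting values of $1/d_i$. For a smooth function $F$ of $v$, define
$$\mathcal L_iF=\begin{cases}\beta_i\,\big(F|_{v_i=\phi_i}-F\big),&v_i=0,\\ \dot\phi_i\,\partial F/\partial v_i,&v_i=\phi_i.\end{cases}$$
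Then $\frac d{dt}\mathbb EF(v(t))=\sum_i\mathbb E\mathcal L_iF$.

Now take $F=\log\det(I+AVA^T)$. It equals $\log(v_i+\tau_i)$ plus terms free of $v_i$. So averaging $\mathcal L_iF$ over $v_i$ gives $\dot L_i(t,\tau_i)$. Hence the function
$$\Phi(t)=\sum_i\alpha_i^2\,\mathbb E\dot L_i(t,\tau_i(t))$$
satisfies
$$\dot\Phi=\sum_i\mathbb E\,\partial_t(\alpha_i^2\dot L_i)+\sum_{i\ne j}\alpha_i^2\,\mathbb E\,\mathcal L_j\mathcal L_iF .\tag{23}$$

Let $W=A^T(I+AVA^T)^{-1}A$ and $R_{ij}=W_{ij}/\sqrt{W_{ii}W_{jj}}$. By (4), $W_{ii}=1/(v_i+\tau_i)$. By the matrix determinant lemma, the mixed second difference of $F$ for increments $h_i,h_j\ge0$ is
$$\log\Big(1-\frac{h_iW_{ii}}{1+h_iW_{ii}}\cdot\frac{h_jW_{jj}}{1+h_jW_{jj}}\,R_{ij}^2\Big).$$
Use $\log(1-z)\le-z$. Take $h_i=\phi_i$ when $v_i=0$, and pass to the derivative otherwise. Doing the same for $j$ gives
$$\mathcal L_j\mathcal L_iF\le-\Theta_i\Theta_jR_{ij}^2 .$$

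The symmetric matrix $B$ with entries $\sqrt{\alpha_i\Theta_i}\,R_{ij}\sqrt{\alpha_j\Theta_j}$ has rank at most $m$. Thus $\operatorname{tr}B^2\ge2\operatorname{tr}B-m$. Since $\alpha_i^2+\alpha_j^2\ge2\alpha_i\alpha_j$,
$$\sum_{i\ne j}\alpha_i^2\Theta_i\Theta_jR_{ij}^2\ \ge\ \operatorname{tr}B^2-\sum_i\alpha_i^2\Theta_i^2\ \ge\ \sum_i\big(2\alpha_i\Theta_i-\alpha_i^2\Theta_i^2\big)-m .$$
Insert this into (23). The independence of $v_i(t)$ and $\tau_i(t)$ then gives
$$\dot\Phi\le m+\sum_i\mathbb EQ_i(t,\tau_i(t)).$$

Apply (22) and integrate over $[0,1]$. The terms at $t=0$ cancel because $\tau_i(0)=\bar\tau_i(0)$. We obtain
$$\sum_i\alpha_i(1)^2\Big[\mathbb E\dot L_i(1,\tau_i)-\dot L_i(1,\tau_i^1)\Big]\le m-\sum_i\Delta_i .$$
By (21), $\dot L_i(1,\tau)$ is a convex function of $\theta=(1+\tau)^{-1}$. Jensen's inequality and the definition of $\tau_i^1$ make every bracket nonnegative. ∎

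### B. Proof of Theorem 3

*Lower bound.* Take $\nu_b=\mathcal N(0,1)$. It suffices to consider deterministic matrices with $\sum_i\mathrm{mse}_i\le C\sigma^2n$, where $C$ is the square of the right side of (18).

For $t\ge0$, put
$$F_t(q)=\inf_{q<\Delta\le1}\{f(q,\Delta)+t\Delta\},\qquad F_t(0)=0 .$$
This function is nonnegative, and it is continuous on $(0,1)$. Zero columns have $q_i=0$. Apply Lemma 2 to the other columns. The Cauchy–Schwarz inequality and the power constraint give
$$\Big(\frac{\sum_i\mathrm{mse}_i}{n\sigma^2}\Big)^{1/2}\ \ge\ \frac1n\sum_{i:\,a_i\ne0}f(q_i,\Delta_i)\ \ge\ \frac1n\sum_iF_t(q_i)-t\delta .$$

We have $n^{-1}\sum_i|\epsilon_i-q_i|\le C\sigma^2$. So as $n\to\infty$ and then $\sigma\to0$, the lower limit of the right side is at least $\sum_bc_bF_t(\epsilon_b)-t\delta$. The program (18) is convex, and it is strictly feasible because $\delta>\bar\epsilon$. By Lagrange duality, the supremum over $t$ equals its value.

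*Upper bound.* Write $N_b=|\mathcal I_b|$. Choose $M_b\le N_b$ with $M_b/N_b\to\delta_b$ and $\sum_bM_b\le m$. Measure block $b$ with $\sqrt{p_bN_b/M_b}\;U_b$, where $U_b$ is as in Lemma 1 and $\sum_bN_bp_b=n$. Decode each block by subset least squares.

Drop the index $b$, and suppose $|S|=k\le M-2$. Fix $i\in S$. The vectors in the row space of $U$ that vanish on $S\setminus\{i\}$ form a uniform subspace of dimension $M-k+1$ in $\mathbb R^{N-k+1}$. The squared projection of the $i$-th coordinate vector onto this subspace equals $1/[(U_S^TU_S)^{-1}]_{ii}$. It has the law $\mathrm{Beta}\big(\frac{M-k+1}2,\frac{N-M}2\big)$, or equals $1$ if $M=N$. Therefore
$$\mathbb E\big[\|x^\circ-x\|^2\ \big|\ |S|=k\big]=\frac{\sigma^2M}{pN}\cdot\frac{k(N-k-1)}{M-k-1}.$$

Apply Lemma 1(b), project the estimate as in Section III-B, and let $\zeta\to0$. This gives
$$\xi_1\le\sum_b\frac{c_b\,f(\epsilon_b,\delta_b)^2}{p_b}.$$
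Taking $p_b$ proportional to $f(\epsilon_b,\delta_b)$ gives (18). ∎

## VI. Discussion

### A. The gain from adaptivity

For $\delta>r\bar\epsilon/(r-1)$, using $r$ stages instead of one reduces the noise sensitivity by exactly the factor $\xi_1(\delta)/\bar\epsilon^2$, with $\xi_1$ given by (18). For uniform sparsity and $\delta\le1$, this factor is
$$\frac{(1-\epsilon)\,\delta}{\epsilon\,(\delta-\epsilon)} .$$
As $\delta\downarrow\bar\epsilon$, the single-stage sensitivity diverges while $\xi_\infty$ remains $\bar\epsilon^2$. Keeping that value takes about $\delta/(\delta-\bar\epsilon)$ stages, and fewer do not suffice.

### B. Comparison with column scaling

Take a matrix with independent $\mathcal N(0,p_i/m)$ entries in column $i$, as in [1]. Least squares on the true support has mean squared error $\sigma^2\frac{m}{m-|S|-1}\sum_{i\in S}1/p_i$. For typical supports and the best powers, the resulting sensitivity is
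$$\frac{\big(\sum_bc_b\sqrt{\epsilon_b}\big)^2}{1-\bar\epsilon/\delta}.\tag{24}$$
This is the formula of [1] with $M^\#(\epsilon_b)$ replaced by $\epsilon_b$.

In contrast, (18) and (19) show that as $\delta\downarrow\bar\epsilon$,
$$\xi_1\sim\frac{\big(\sum_bc_b\,\epsilon_b^{2/3}(1-\epsilon_b)^{1/3}\big)^3}{\delta-\bar\epsilon}.$$
In this limit the optimal power follows $\epsilon_b^{2/3}(1-\epsilon_b)^{1/3}$ instead of a square-root law. Take two blocks with $c_1=\eta$, $\epsilon_1=1/2$ and $\epsilon_2=\eta^{3/2}$. The limiting ratio of (24) to $\xi_1$ is then of order $\eta^{-1/2}$. So the advantage of allocating rows as well as power can be arbitrarily large.

### C. What remains open

For $r\ge2$ and $\bar\epsilon<\delta<r\bar\epsilon/(r-1)$, we have bounded $\xi_r$ but have not determined it. The optimality statements also concern only the limit (2). They do not identify the best design at a fixed noise level, and the noise level required in Theorem 1 may be very small when $r$ is large.

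## VII. Conclusion

We studied compressed sensing of non-uniformly sparse signals with both power and measurements limited, in the low-noise limit at linear sparsity. With $r\ge2$ stages, the oracle error is attainable for every amplitude law when there are fewer than $1-1/r$ nonzero components per measurement. When there are more, it is unattainable for some amplitude law. With one stage, measuring the blocks separately is optimal among all matrices and decoders, and a convex program gives the rows and power for each block.
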